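# The Sample Size Needed to Assess Interactive Causes with a Secondary Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attributing an outcome to interacting exposures requires the joint distribution of the potential outcomes. Luo et al. (2026a) identify this distribution from a secondary outcome that the exposures may affect freely, by recognizing each latent class in every exposure group through its mixing proportion. We ask how many subjects this recognition takes. Consider $L$ exposure groups of size $n$, $K$ latent classes with proportions drawn uniformly from the simplex, and well separated mixture components. As the number of exposures grows, consistent estimation is possible if and only if $n/(K^3\log L)\to\infty$, with or without monotonicity. Without monotonicity, where $K=2^L$, we determine the optimal number of misestimated classes up to a factor $K^{o(1)}$. This number falls abruptly from about $K^{0.707}$ to about $K^{0.042}$ at $n=(6+4\sqrt2)^L$. It vanishes beyond $n=12^L$, although the subjects themselves cannot all be classified until $n=32^L$. A polynomial-time estimator attains the whole error curve.

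## 1 Introduction

The effect of an exposure can be learned by comparing groups, but the cause of an observed outcome depends on how one individual would have responded to several exposure patterns. Individuals are therefore divided into latent classes, such as the synergistic class, whose members develop lung cancer only under both smoking and asbestos exposure. The proportions of these classes are usually only bounded (Miettinen, 1982). With $L$ exposure patterns and a binary outcome, a restriction on the support can identify them only if it leaves at most $L+1$ classes (Koch and Imai, 2026).

Luo et al. (2026a) go further by using a secondary outcome whose distribution in each exposure group is a normal mixture over the classes. Remarkably, they need no exclusion restriction. If the class proportions are distinct, components with the same weight in different groups must belong to the same class, and their primary outcomes reveal which class it is. The same latent classes underlie the apportionment of responsibility in Luo et al. (2026b).

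In a sample, however, weights are never exactly equal. This raises a question that, to our knowledge, has not been studied: *how large must the sample be before classes can be recognized by their proportions?* The known finite-sample difficulties of mixture models in causal inference arise from overlapping components (Feller et al., 2016). The difficulty studied here remains when the components do not overlap at all.

The closest mathematical work concerns planted matchings. Kunisky and Niles-Weed (2022) match $K$ points on a line to noisy copies, almost exactly when the noise variance is $o(K^{-2})$ and exactly when it is $o(K^{-4})$. Our relative noise variance is $K/n$, so their results suggest the scales $K^3$ and $K^5$. Wee et al. (2026) and Wang and Hu (2026) study matching with several views, and Villani and Yang (2026) study planted matchings in random hypergraphs. Our problem has an additional constraint: the matched components must spell out every admissible class exactly once. This constraint corrects errors and creates thresholds that those models do not have.

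We obtain two results. First, the sample size for consistency is of order $K^3\log L$, with or without monotonicity. Second, without monotonicity, we find the optimal error exponent, including its discontinuity and the threshold for recovering every class. Our estimator adapts peeling from coding theory (Luby et al., 2001). Our lower bound uses the planting argument that a planted solution rarely lies in a small solution set (Achlioptas and Coja-Oghlan, 2008). Villani and Yang (2026) also use both devices.

Section 2 sets up the model, Section 3 states the results, Section 4 illustrates their magnitude, and Section 5 discusses their limits. The proofs are in the Supplementary Material.

## 2 Notation and Definitions

There are $k$ binary exposures. We call each of the $L=2^k$ patterns $a\in\{0,1\}^k$ an *arm*. Let $Y_a$ be the binary potential outcome in arm $a$ and let $G=(Y_a)_a$ be the latent class. Let $\mathcal G$ be the set of admissible classes, $K=|\mathcal G|$, and $\pi_g=\operatorname{pr}(G=g)$. All limits are taken as $k\to\infty$.

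**Assumption 1 (Monotonicity).** $Y_a\le Y_b$ whenever $a\le b$ coordinatewise.

Without this assumption, $\mathcal G=\{0,1\}^L$ and $K=2^L$. With it, $\mathcal G$ is the set of monotone Boolean functions, and $K\ge 2^B$, where $B=\binom{k}{\lfloor k/2\rfloor}\ge L/(k+1)$.

**Assumption 2 (Randomization).** Each arm contains $n$ subjects. All subjects are independent, with classes drawn from $\pi$. In arm $a$ we observe $Y=Y_a$ and a secondary outcome $W$.

**Assumption 3 (Separated components).** In arm $a$ and class $g$, $W\sim N(\mu_{a,g},\sigma_{a,g}^2)$. The parameters are unknown, with $\sigma_{a,g}\le1$ and $|\mu_{a,g}-\mu_{a,g'}|>12\sqrt{\log(nL)}$ for $g\neq g'$.

Assumption 3 imposes no relation between different arms. It describes a very favorable secondary outcome and is needed only for the upper bounds. The lower bounds hold for any collection of component distributions whose assignment to classes is unknown in each arm.

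**Assumption 4 (Generic proportions).** The vector $\pi$ is uniform on the simplex. Equivalently, $\pi_g=\xi_g/\xi_+$, where the $\xi_g$ are independent standard exponential variables with sum $\xi_+$.

The proportions are then distinct almost surely, as in Assumption 4(i) of Luo et al. (2026a). Fix $\epsilon\in(0,1]$. An estimator *misses* class $g$ if $|\hat\pi_g-\pi_g|>\epsilon/K$, where $1/K$ is the average proportion. Writing $\theta$ for the component parameters, define the optimal risk
$$
R=\inf_{\hat\pi}\int\sup_{\theta}E_{\pi,\theta}(\text{number of missed classes})\,d\pi .
$$
Other risks and error probabilities are averaged in the same way.

Given the evidence $\mathcal O$ that $Y=y$ in arm $a$, the posterior probability of class $g$ is
$$\pi_g(\mathcal O)=\mathbb I(g_a=y)\,\pi_g/\operatorname{pr}(Y_a=y).$$
The denominator is estimable at rate $n^{-1/2}$. Thus $\ell_1$-consistent estimates of the two posterior vectors of any one arm give an $\ell_1$-consistent estimate of $\pi$. The converse holds for evidence whose probability is bounded away from zero. We therefore state the results for $\pi$.

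**Example 1.** For two exposures, write $G=Y_{00}Y_{01}Y_{10}Y_{11}$. As integer vectors,
$$0001+0111=0011+0101 .$$
Suppose that $\pi_{0001}=\pi_{0111}=u$ and $\pi_{0011}=\pi_{0101}=v\ne u$. Interchanging $u$ and $v$ preserves the multiset of weights for every arm and outcome. After the components are reassigned, the observed distribution is unchanged. This case must therefore be excluded from Theorem 1 of Luo et al. (2026a). Exact ties have probability zero under Assumption 4, but approximate ties of this form will determine the threshold $12^L$.

## 3 Estimation of Posterior Probabilities

### 3.1 Consistency with or without the monotonicity assumption

Let $N_{a,g}$ count the subjects of class $g$ in arm $a$. With probability at least $1-2(nL)^{-7/2}$, every $W$ is within $3\sqrt{\log(nL)}$ of its mean. Cutting each sorted sample at gaps longer than $6\sqrt{\log(nL)}$ then separates its classes. Since the number of classes with $g_a=y$ is known, zero counts can be filled in. We thus recover the unlabelled multisets
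$$
D_a=\{(N_{a,g},\,g_a):g\in\mathcal G\},
$$
which we call the *lists*.

The *rank matching estimator* sorts each list by count. At each rank, the $L$ outcomes form a binary vector, and this vector receives the sample proportion found at that rank in the first arm. Repeated vectors accumulate their proportions, and inadmissible vectors are discarded.

**Theorem 1.** *Under Assumptions 2–4, with or without Assumption 1:*

*(i) if $n/(K^3\log L)\to\infty$, rank matching satisfies $E\|\hat\pi-\pi\|_1\to0$;*

*(ii) if $n=O(K^3\log L)$, then $\liminf R/K>0$, so the $\ell_1$ risk of every estimator is bounded away from zero.*

For comparison, suppose that the means do not depend on the arm, as in Assumption 4(ii) of Luo et al. (2026a). A class can then be recognized by its mean once it has appeared in every arm. This fails with probability at most $Le^{-n\pi_g}$, so $n/(K\log L)\to\infty$ suffices. Dispensing with this exclusion restriction therefore multiplies the required sample size by at least the order of $K^2$.

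### 3.2 Optimal error without the monotonicity assumption

Rank matching does not use the fact that each class occurs exactly once. The following *peeling estimator* does.

*Step 1.* Put $\tau=L^2(nK)^{-1/2}$. Surround every $N_{a,g}/n$, from every list, by a closed interval of radius $\tau$, and take the connected components of the union. If all sampling errors are at most $\tau$, the $L$ intervals of class $g$ all contain $\pi_g$. The components then partition $\mathcal G$ into *blocks*. For each block $C$ we know $|C|$. We also know the vector $\sum_{g\in C}g$, whose coordinate $a$ counts the entries of $D_a$ in that component with outcome one.

*Step 2.* Set $U_0=\mathcal G$. In round $t$, examine every unresolved block of size at most four. If exactly one subset of $U_{t-1}$ has its size and sum, resolve the block as that subset. Remove the resolved classes to obtain $U_t$, and repeat until nothing changes.

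*Step 3.* Estimate the proportion of each resolved class by the midpoint of its component, and the others by zero.

Let $H$ be the binary entropy in bits and put $\alpha_c=\log_2(6+4\sqrt2)\approx3.543$. The function $1+\delta+2H(\delta)$ increases from $7/2$ to $\alpha_c$ on $[1/2,\,2-\sqrt2]$. Denote its inverse by $\delta(\alpha)$.

**Theorem 2.** *Suppose that $\mathcal G=\{0,1\}^L$, Assumptions 2–4 hold, and $n=K^{\alpha+o(1)}$ with $0<\alpha<5$ and $\alpha\ne\alpha_c$. Then $R=K^{\beta(\alpha)+o(1)}$, where*
$$
\beta(\alpha)=
\begin{cases}
1, & \alpha\le3,\\
(5-\alpha)/2, & 3\le\alpha\le7/2,\\
1-\delta(\alpha)/2, & 7/2\le\alpha<\alpha_c,\\
\log_2 12-\alpha, & \alpha>\alpha_c .
\end{cases}
$$
*The peeling estimator attains this exponent in time polynomial in $n$ and $K$.*

The four ranges have different explanations. In the first, almost every class is nearly tied with another. In the second, near ties are rare, but typical ones cannot be resolved. In the third, the errors come from nearly tied classes that disagree in unusually many arms. Such pairs can exchange outcomes in so many ways that they keep one another unresolved. At $\alpha_c$ this stops, and the exponent jumps from $1/\sqrt2$ to $\log_2(18-12\sqrt2)\approx0.042$. The remaining error is governed by configurations like Example 1.

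**Corollary 1.** *Suppose that $\mathcal G=\{0,1\}^L$, Assumptions 2–4 hold, and $n=b^{L+o(L)}$ with $b>1$.*

*(i) The optimal probability of missing no class tends to one if $b>12$ and to zero if $b<12$.*

*(ii) The optimal probability of correctly naming the class of every subject tends to one if $b>32$ and to zero if $b<32$.*

Thus the entire joint distribution can be recovered long before all of its proportions can be told apart.

## 4 Illustration for Small Numbers of Exposures

The table evaluates the scale $K^3\log L$ of Theorem 1, with the natural logarithm. Its entries indicate orders of magnitude per arm and are not finite-sample bounds.

| Exposures | $K$ with monotonicity | $K^3\log L$ | $K$ without monotonicity | $K^3\log L$ |
|---|---|---|---|---|
| 2 | 6 | $3.0\times10^2$ | 16 | $5.7\times10^3$ |
| 3 | 20 | $1.7\times10^4$ | 256 | $3.5\times10^7$ |
| 4 | 168 | $1.3\times10^7$ | 65536 | $7.8\times10^{14}$ |

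The job search analysis of Luo et al. (2026a) fits 16 classes to 899 subjects and appeals to distinct proportions. Three of its fitted proportions are 4.83%, 4.85% and 4.86%. With a quarter of the subjects in an arm, the standard error of such a proportion is about 1.4 percentage points, even when classes are observed. This suggests that information for matching those components must come from elsewhere, such as the covariate model used in that analysis.

## 5 Discussion

Distinct proportions are a mild condition for identification but a costly basis for estimation, and better separation of the components does not remove the cost.

Our results are asymptotic in the number of exposures and are averaged over uniformly distributed proportions. We have not determined the behavior at $\alpha=\alpha_c$, the analogue of Theorem 2 under monotonicity, or the additional cost of overlapping components. Covariates turn each proportion into a function, which may make matching much easier and deserves separate study.

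# Supplementary Material

## A Preliminaries for the lower bounds

Fix any $K$ distributions for $W$ in each arm, and assign them to the classes by independent uniform bijections, one per arm. Given the lists, the data can be generated by assigning these distributions to the list entries at random. Hence the data depend on $\pi$ only through the lists. We bound the Bayes risk in this model. Extra subjects cannot increase that risk, so we may increase $n$, and we assume $n\ge K^3$.

Generate $\pi$ from exponentials $\xi_1,\dots,\xi_K$ and an independent uniform bijection $\lambda:\{1,\dots,K\}\to\mathcal G$, setting $\pi_{\lambda(i)}=\xi_i/\xi_+$. The counts attached to the indices $i$ are independent of $\lambda$.

**Twins.** Let $h\le1/K$ satisfy $K^2h\to\infty$. Divide each of $[1,2]$ and $[5,6]$ into $\lceil1/h\rceil$ equal bins. A bin contains exactly two of the $\xi_i$ with probability of order $K^2h^2$. For two bins, the joint probability is at most $1+o(1)$ times the product.

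By Chebyshev's inequality, with probability tending to one we can select $M=2\lceil c_0K^2h\rceil$ such pairs of indices, half from each interval, where $c_0>0$ is absolute. Call these pairs *light* and *heavy twins*, respectively.

With probability tending to one we also have $|\xi_+/K-1|\le0.1$ and, by Chernoff bounds, every twin's total count in every arm lies in $[1,30n/K]$. Let $\mathcal F$ consist of the $\xi_i$, these totals, and the counts of all other indices. From now on we condition on a value of $\mathcal F$ with the properties above. Light and heavy proportions then differ by more than $2/K$, so no estimate is within $\epsilon/K$ of both.

**Blind arms.** Given $\mathcal F$, the totals split independently. A total $N$ splits according to $\mathrm{Bin}(N,1/2+u)$ with $|u|\le h/4$. The squared Hellinger affinity between this law and its mirror image is
$$(1-4u^2)^N\ge\exp(-15h^2n/K).$$
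Their pointwise minimum is symmetric and therefore has mass at least
$$
\vartheta=1-\{1-\exp(-15h^2n/K)\}^{1/2}. \tag{1}
$$
We may thus generate each split from a symmetric law with probability $\vartheta$, and from a residual law otherwise. Let $S_j$ be the set of arms in which twin $j$ uses the symmetric law, and call these arms *blind*. All blindness indicators are independent of one another and of $\lambda$. Write $S=(S_1,\dots,S_M)$.

Call two bijections *equivalent* if they agree outside the twins and, for each twin $j$, its two ordered pairs of classes differ only by exchanging the two outcomes in some arms of $S_j$.

**Lemma 1.** *Given $\mathcal F$ and $S$, partition the bijections into cells of mutually equivalent bijections. Conditionally on $\mathcal F$, $S$, the data and the cell of $\lambda$, the bijection $\lambda$ is uniform on that cell.*

*Proof.* In a blind arm the two counts are exchangeable, so exchanging the two outcomes preserves the law of the list. The likelihood is therefore constant on each cell, and the prior is uniform. ∎

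Say that a class is *flippable* at $a$ if it remains in $\mathcal G$ when its outcome at $a$ is changed. Without monotonicity, let $\Lambda$ be the set of all arms. With monotonicity, let $\Lambda$ be one *layer*, that is, the arms with a given number of exposures. For classes $x\neq y$, put
$$
X(x,y)=\{a\in\Lambda: x_a\ne y_a,\ \text{both $x$ and $y$ are flippable at }a\}.
$$
A monotone class is flippable at $a$ exactly when it is zero strictly below $a$ and one strictly above $a$. This involves only other layers. Hence, in both models, exchanging outcomes on any subset of $X(x,y)$ gives two distinct admissible classes with the same set $X$.

**Lemma 2.** *Let $d\ge1$ be an integer and let $\kappa=\operatorname{pr}\{|X(x,y)\cap S_1|\ge d\}$, where $(x,y)$ is a uniform pair of distinct classes independent of $S_1$. If $\kappa M\to\infty$ and $2^d(\kappa M)^2\ge2000K^2$, then $R\ge\kappa M/(9d)$ for large $k$.*

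*Proof.* Call twin $j$ *active* if its classes satisfy $|X\cap S_j|\ge d$. Its *orbit* consists of the $2^d$ ordered pairs obtained by exchanging outcomes on subsets of the first $d$ arms of $X\cap S_j$. Specify a cell by the set of active twins, their orbits, and the values of $\lambda$ on all other indices. Lemma 1 applies to these cells.

Let $m$ be the number of active twins. Two given twins are both active with probability at most $\{1+O(1/K)\}\kappa^2$. By Chebyshev's inequality, $m\ge\kappa M/2$ with probability tending to one.

We next show that the cell of $\lambda$ is large. Let $\kappa(S_j)$ be the probability of activity given $S_j$. The number of cells with a given active set $J$ of size $m$ is at most
$$
\frac{K!}{(2m)!}\prod_{j\in J}\kappa(S_j)K^22^{-d}.
$$
A cell with at most $16^m$ elements has probability at most $16^m/K!$. Average over $S$ and sum over $J$. For each $m\ge\kappa M/2$, the probability of having $m$ active twins and such a small cell is at most
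$$
16^m\binom Mm\frac{(\kappa K^22^{-d})^m}{(2m)!}
\le\left\{\frac{32e^3K^2}{2^d(\kappa M)^2}\right\}^m\le3^{-m}.
$$
These bounds sum to $o(1)$.

Draw $\lambda'$ uniformly from the cell of $\lambda$, using fresh randomness. Say that a twin *changes* if its unordered pair of classes differs under $\lambda$ and $\lambda'$. At most $2^m\cdot2^m\cdot(2^d)^{m/d}=8^m$ members of the cell change at most $m/d$ twins. Here the three factors choose the changed twins, the order within the unchanged twins, and the new pairs.

Each changed twin loses a class to another twin. The expected number of classes that move between twins is therefore at least $\{1-o(1)\}\kappa M/(2d)$.

The joint law of $(\lambda,\lambda')$ is invariant under permutations of the twins. In expectation, at least half of these moves are thus between a light and a heavy twin. An estimator misses each such class under at least one of $\lambda$ and $\lambda'$. By Lemma 1, both have the same joint law with the data. Hence $R\ge\{1-o(1)\}\kappa M/(8d)$. ∎

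## B The proof of Theorem 1

**(i)** Call $g$ *stable* if $N_{a,g}-N_{a,g'}$ has the same strict sign as $\pi_g-\pi_{g'}$ for all $a$ and all $g'\ne g$. When $\pi_g>\pi_{g'}$, the exponential Markov inequality gives
$$
\operatorname{pr}(N_{a,g'}\ge N_{a,g}\mid\pi)\le\{1-(\sqrt{\pi_g}-\sqrt{\pi_{g'}})^2\}^n .
$$
The density of $\sqrt{\xi_{g'}}$ is at most one, and $\operatorname{pr}(\xi_+>2K)\le(2/e)^K$. Hence the probability $p$ that a given class is unstable satisfies
$$
p\le(2/e)^K+K\int_{\mathbb R}\min\{1,Le^{-nu^2/(2K)}\}\,du
=(2/e)^K+O\{(K^3\log L/n)^{1/2}\}. \tag{2}
$$
A stable class has the same rank in every arm, so it is read correctly. When the lists are recovered, it follows that
$$
\|\hat\pi-\pi\|_1\le\sum_g|N_{a_0,g}/n-\pi_g|+2\sum_{g\text{ unstable}}\pi_g ,
$$
where $a_0$ is the first arm. Since $E\pi_g^2\le2/K^2$, the Cauchy–Schwarz inequality bounds the expectation of the right side by $\sqrt{K/n}+2\sqrt{2p}\to0$. Failure to recover the lists contributes $o(1)$.

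**(ii)** Suppose that $K^3\le n\le C_1K^3\log L$ with $C_1\ge1$. Take $h=(30C_1)^{-1/2}/K$. Then $M$ is of order $K$, and (1) gives $\vartheta\ge1/(2\sqrt L)$. In particular, $\vartheta B\to\infty$.

We claim that, for a suitable $\Lambda$ and an absolute constant $c>0$,
$$
\operatorname{pr}\{|X(x,y)|\ge cB\}\ge c . \tag{3}
$$
Given (3), every fixed $d$ has $\kappa\ge c/2$ for large $k$. A sufficiently large constant $d$ then satisfies Lemma 2, which gives $\liminf R/K>0$.

Without monotonicity, $|X|$ is the Hamming distance and (3) is immediate. With monotonicity, a class corresponds to the antichain of minimal arms at which it equals one, and it is flippable at each of those arms. We use the following theorem of Sapozhenko, sharpened in Jenssen et al. (2024, Theorem 1.7): all but an $o(1)$ fraction of the antichains of $\{0,1\}^k$ lie within layers $\lfloor k/2\rfloor-1,\dots,\lceil k/2\rceil+1$.

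These layers number at most four and contain at most $4B$ arms. For a small constant $c'>0$, their union has only $o(2^B)=o(K)$ subsets of size at most $c'B$. Let $f_a$ be the fraction of classes flippable at $a$. It follows that some layer $\Lambda$ has $\sum_{a\in\Lambda}f_a\ge c'B/5$.

Exactly half of the classes flippable at $a$ have outcome one there. For independent uniform $x$ and $y$, we therefore have
$$E|X|=\tfrac12\sum_{a\in\Lambda}f_a^2\ge c'^2B/50 .$$
Conditioning on $x\ne y$ only increases this expectation. Since $|X|\le B$, (3) follows. ∎

## C The proof of Theorem 2: lower bound

It suffices to treat $3<\alpha<5$, because the case $\alpha\le3$ follows by adding subjects and letting $\alpha\downarrow3$. Put
$$
r=\frac{\alpha-3}{2},\qquad \varphi(\delta)=\frac\delta2+H(\delta)-1,\qquad r_c=\log_2(1+\sqrt2)-1 .
$$
On $[1/2,2-\sqrt2]$, the function $\varphi$ increases strictly from $1/4$ to $r_c$. Also $\alpha_c=3+2r_c$, and $\varphi\{\delta(\alpha)\}=r$ whenever $\delta(\alpha)$ is defined.

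Take $h=L^{-2}\sqrt{K/n}$. Then $M=K^{1-r+o(1)}$. By (1), a given twin is blind in every arm with probability $\vartheta^L\to1$.

**The case $r<r_c$.** Choose $\delta\in[1/2,2-\sqrt2]$ with $\varphi(\delta)>r$, and let $d=\lceil\delta L\rceil$. Then $\kappa\ge K^{H(\delta)-1-o(1)}$, so
$$2^d(\kappa M)^2/K^2\ge K^{2\{\varphi(\delta)-r\}-o(1)}\to\infty .$$
Lemma 2 gives $R\ge K^{H(\delta)-r-o(1)}$. If $r<1/4$, take $\delta=1/2$ to obtain the exponent $1-r=(5-\alpha)/2$. Otherwise let $\delta\downarrow\delta(\alpha)$ to obtain $1-\delta(\alpha)/2$.

**The case $r>r_c$.** The *sum* of a twin is the integer vector sum of its two classes. Let $Z$ count the pairs consisting of a light and a heavy twin that are both blind in every arm and have a common sum shared by no third twin.

The equation $x+y=x'+y'$ has $6^L$ solutions in $\mathcal G^4$, of which $O(4^L)$ repeat a class. Two twins therefore have equal sums with probability $\{1+o(1)\}(3/8)^L$. Similarly, three twins have equal sums with probability at most $\{1+o(1)\}(10/64)^L$. Since $M(10/64)^L=o\{(3/8)^L\}$,
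$$
EZ=\{1+o(1)\}(M/2)^2(3/8)^L=K^{\log_212-\alpha+o(1)} . \tag{4}
$$
Interchanging the ordered pairs of classes of two twins counted by $Z$ gives an equivalent bijection with the same sums. These interchanges are disjoint, and they partition the bijections into cells of size $2^Z$. By Lemma 1, each of the $4Z$ classes involved is conditionally light or heavy with equal probability. Thus $R\ge\{2-o(1)\}EZ$. ∎

## D The proof of Theorem 2: upper bound

The bound is trivial for $\alpha\le3$, so let $\alpha>3$.

### D.1 Blocks

Call a set $C\subseteq\mathcal G$ *tight* if its values $\xi_g$ lie in an interval of length $8KL\tau$. This has probability at most $(16KL\tau)^{|C|-1}$, and $16KL\tau=K^{-1-r+o(1)}$.

Replace $r$ by a slightly smaller positive number on the same side of $r_c$, and adjust $\alpha=3+2r$ in the bounds accordingly. This is harmless because $\beta$ is continuous on each side of $\alpha_c$. Put
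$$\rho=K^{-r},\qquad \eta=\rho/K .$$
For large $k$ and disjoint sets $C_i$, independence gives
$$
\operatorname{pr}(\text{all }C_i\text{ are tight})\le\prod_i\eta^{|C_i|-1}. \tag{5}
$$

Let $\mathcal E$ be the event that the lists are recovered, $K/2\le\xi_+\le2K$, $\max_g\xi_g\le L^2$, all $|N_{a,g}/n-\pi_g|\le\tau$, and no set of size $L+1$ is tight. Bernstein's inequality and (5) give
$$
\operatorname{pr}(\mathcal E^c)\le2(nL)^{-7/2}+e^{-\Omega(K)}+Ke^{-L^2}+2KLe^{-L^2/5}+K\rho^L .
$$
Thus $K\operatorname{pr}(\mathcal E^c)=o(K^{-2})$, which is negligible because $\beta>-2$.

On $\mathcal E$, consecutive proportions within a block differ by at most $4\tau$. Every block therefore has at most $L$ classes and is tight. A true block is always among its own candidates in Step 2, so no block is resolved incorrectly. Resolved classes have error at most $4L\tau=o(1/K)$. It remains to bound $E(|U_t|\mathbb I_{\mathcal E})$ for a suitable fixed $t$.

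Suppose that $x\in U_t$ with $t\ge1$, and let $C$ be its block. Then $|C|\ge2$. If $|C|\le4$, there is a *rival* $C'\subseteq U_{t-1}$, different from $C$, with the same size and sum. Necessarily $|C'\setminus C|\ge2$.

In particular, (5) gives $E(|U_1|\mathbb I_{\mathcal E})\le K^2\eta=K^{1-r}$. This proves the theorem for $r\le1/4$.

### D.2 Survival under peeling

Define
$$
\psi_2(q)=K^{-1}\sum_{i=0}^L\binom Li\min(1,2^iq^2),\qquad
\psi_3(q)=3^Lq^3+2^Lq^2+q .
$$

**Lemma 3.** *Let $r\ge1/4$ and fix $T\ge1$. Suppose that $1=q_0\ge\dots\ge q_T\ge\sqrt\eta$ satisfy*
$$
\rho\,\psi_2(q_{t-1})+\rho\,q_{t-1}+\rho^2\min\{1,\psi_3(q_{t-1})\}\le5q_t\qquad(1\le t\le T). \tag{6}
$$
*Then $\operatorname{pr}(\mathcal E,\ x\in U_T)\le L^{O(1)}q_T$ for every class $x$. Moreover, for disjoint nonempty sets $C_0$ and $P_0$ of size at most four,*
$$
\operatorname{pr}(\mathcal E,\ C_0\text{ is a block},\ P_0\subseteq U_T)\le L^{O(1)}\eta^{|C_0|-1}q_T^{|P_0|}. \tag{7}
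$$
*The implied constants depend only on $T$.*

*Proof.* We trace why the classes survived and take a union bound over the possible records.

Maintain a union $V$ of visited blocks and a disjoint set $P$ of pending classes. Each $y\in P$ has a level $\ell(y)$ and belongs to $U_{\ell(y)}$. Start from $(V,P)=(\emptyset,\{x\})$ or $(C_0,P_0)$, with all levels equal to $T$.

At each step, take the first pending class $x$, in a fixed order, with level $t\ge1$. Write $q=q_{t-1}$ and record the block $C$ of $x$. We *branch* if $C\cap P=\{x\}$ and one of the following holds:

- $C=\{x,y\}$ and $2^{\|x-y\|_1}q^2<1$;
- $|C|=3$ and $\psi_3(q)<1$.

When branching, also record a rival $C'$. Its classes outside $V\cup P\cup C$ are called *new*, and they become pending at level $t-1$. Whether or not we branch, remove $C$ from $P$ and add it to $V$. Stop when no pending class has positive level.

Each step replaces a pending class by at most three of lower level. Hence there are $O(1)$ steps, and throughout $|P|=O(1)$ and $|V|=O(L)$.

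Now consider all formal records that obey these rules. In such a record, $C$ may be any set containing $x$, disjoint from $V$, with $2\le|C|\le L$. The set $C'$ may be any different set with the same size and sum. Give a record the weight $\prod\eta^{|C|-1}$, taken over its steps. By (5), the total weight of complete records bounds the first probability in the lemma. After multiplication by $\eta^{|C_0|-1}$, it bounds the second.

Put $\Psi=\prod_{y\in P}q_{\ell(y)}$, which equals one at termination. It suffices to show that, from every nonterminal state,
$$
\sum_{\text{possible steps}}\eta^{|C|-1}\Psi_{\rm after}\le O(L^3)\,\Psi_{\rm before}. \tag{8}
$$
Induction over the bounded number of steps then proves both assertions. Write $s=|C|$ and $j=|C\cap P|$.

If $j\ge2$, there are $O(1)$ choices of $C\cap P$. For each, the total weight is at most
$$\sum_{s\ge j}K^{s-j}\eta^{s-1}\le2\eta^{j-1}\le2\eta^{j/2}\le2\prod_{y\in C\cap P}q_{\ell(y)} .$$
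These steps therefore satisfy (8).

If $j=1$, we must bound the sum of $\eta^{s-1}q^{\#\text{new}}$ by $O(L^3)q_t$. There are four cases.

1. *$s\ge4$.* The sum is at most $2\rho^3\le2\sqrt\eta\le2q_t$, because $r\ge1/5$.

2. *Branching with no new class.* Here $C'\setminus C\subseteq V\cup P$ can be chosen in $O(L^3)$ ways. The set $C\setminus C'$ contains a class $y\ne x$. Equality of sums determines $y$ from $C'\setminus C$, the other members of $C$, and which of those lie in $C'$. The sum is therefore at most $O(L^3)K^{s-2}\eta^{s-1}\le O(L^3)\eta\le O(L^3)q_t$.

3. *The remaining steps with $s=2$.* The pair $\{x,y\}$ has at most $2^{\|x-y\|_1}$ rivals. Steps that do not branch, together with those having two new classes, contribute at most $\rho\psi_2(q)$. A rival with one new class is determined by its other class, so these steps contribute $O(L)\rho q$.

4. *The remaining steps with $s=3$.* The choices of $C$ have total weight at most $\rho^2$. Given $C$, the numbers of rivals with three, two and one new classes are at most $3^L$, $O(L)2^L$ and $O(L^2)$. To see this, choose the classes that are not new and split the remaining sum coordinatewise. The contribution is $O(L^2)\rho^2\min\{1,\psi_3(q)\}$.

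Condition (6) bounds the last two cases, which proves (8). ∎

Since $\min(1,z)\le z^\omega$ for $0\le\omega\le1$, we have
$$
\psi_2(q)\le q^{2\omega}\{(1+2^\omega)/2\}^L . \tag{9}
$$

### D.3 The case $1/4<r<r_c$

Set $\delta_1=2r$ and $\delta_{t+1}=2\{r+1-H(\delta_t)\}$. The defining map is increasing on $[1/2,1]$, and its fixed points are the solutions of $\varphi(\delta)=r$. Moreover, $1/2\le\delta_1\le\delta_2$ and $\delta_1\le\delta(\alpha)$. Hence $\delta_t\uparrow\delta(\alpha)<2/3$.

Take $q_t=K^{-\delta_t/2}$ for $t\ge1$. Then $q_t\ge K^{-1/2}\ge\max(\rho^2,\sqrt\eta)$. Condition (6) holds at $t=1$ because $q_1=\rho$.

For $t\ge2$, use (9) with $2^\omega=\delta_{t-1}/(1-\delta_{t-1})$. This gives
$$\rho\psi_2(q_{t-1})\le K^{-r+H(\delta_{t-1})-1}=q_t .$$
The other two terms of (6) are each at most $\rho^2\le q_t$. Lemma 3 yields $E(|U_T|\mathbb I_{\mathcal E})\le K^{1-\delta_T/2+o(1)}$ for every fixed $T$. Letting $T\to\infty$ gives the required exponent.

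### D.4 The case $r>r_c$

Put $\gamma=r-r_c$ and $q_t=\max(K^{-\gamma t},\sqrt\eta)$. Choose a fixed $T$ with $q_T=\sqrt\eta$.

To check (6), write $q=q_{t-1}\le K^\gamma q_t$. Taking $\omega=1/2$ in (9) gives $\rho\psi_2(q)\le K^{-\gamma}q\le q_t$. Also $\rho q\le q_t$. If $\rho^2\le q_t$, the third term is at most $q_t$. Otherwise $q\le K^\gamma\rho^2\le K^{-2r_c}$ and $\rho^2q\le K^{-2r_c}q_t$, so
$$
\rho^2\psi_3(q)\le(3^LK^{-6r_c}+K^{1-4r_c}+K^{-2r_c})\,q_t\le3q_t .
$$
Here we used $r_c>0.27$ and $\log_23<1.6$. Thus Lemma 3 applies.

Now run one more round. By (5), classes in blocks of size at least five contribute at most $K^5\eta^4$ to $E(|U_{T+1}|\mathbb I_{\mathcal E})$. Every other surviving block $C$ has a rival $C'\subseteq U_T$.

The number of pairs $(C,C')$ with equal size $s$, equal sums and $|C'\setminus C|=w$ is at most $K^{s-w}\binom{2w}{w}^L$. Apply (7) with $C_0=C$ and $P_0=C'\setminus C$, and sum over $2\le w\le s\le4$. This gives
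$$
E(|U_{T+1}|\mathbb I_{\mathcal E})\le L^{O(1)}\left(6^L\eta^2+20^L\eta^{7/2}+70^L\eta^5+32^L\eta^4\right).
$$
We have $\eta\le(\sqrt2-1)^L$, and each of
$$20(\sqrt2-1)^{3/2},\qquad 70(\sqrt2-1)^3,\qquad 32(\sqrt2-1)^2$$
is less than $6$. The first term therefore dominates. Finally, $6^L\eta^2=K^{\log_212-\alpha}$. ∎

## E The proof of Corollary 1

Write $\alpha=\log_2b$.

**(i)** If $b>12$, discard subjects if necessary so that $\log_212<\alpha<5$. Theorem 2 and Markov's inequality give the claim.

If $b<12$, add subjects so that $\alpha_c<\alpha<\log_212$. Then $EZ\to\infty$ by (4). Distinct pairs counted by $Z$ use disjoint twins, so
$$E\{Z(Z-1)\}\le\{1+o(1)\}(M/2)^4(3/8)^{2L}=\{1+o(1)\}(EZ)^2 .$$
Hence $Z\to\infty$ in probability. A given estimate avoids all misses for at most one member of each cell of size $2^Z$. By Lemma 1, its success probability is at most $E2^{-Z}+o(1)\to0$.

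**(ii)** If $b>32$, then $Kp\to0$ by (2). With probability tending to one, every class is stable, and rank matching names the class of every subject.

If $b<32$, assume $3<\alpha<5$ and use the twins of Section C. With probability tending to one, the first twin is blind in every arm and its two classes agree in at least $L/3$ arms. In any such arm, interchange the two classes' component distributions, their counts and the labels of their subjects. This preserves the observed data and the joint law given $(\mathcal F,S,\lambda)$. It changes the class of at least one subject, because the total count is positive. These interchanges act separately in different arms, so the success probability is at most $2^{-L/3}+o(1)$. ∎
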